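\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Converse Theorems on Order Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study dominance relations on finite games that contain strict dominance,
ignore the names of strategies and the units of payoffs, and keep a strategy
dominated when its owner gets more strategies. If such a relation is order
independent, then in almost all games it has the same outcome as the
elimination of never best responses for a fixed family of monotone preferences.
If it is also robust to small payoff perturbations, it is itself such a
relation, and hence hereditary. Under three further conditions (symmetry,
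invariance under rescaling of gains, and separability over unrelated games),
the only possibilities are strict dominance and being a never best response to
pure, independent or correlated beliefs.
\end{abstract}

\section{Introduction}

For a number of dominance relations on finite games the outcome of iterated
elimination is known not to depend on the order of removals. This is so for
strict dominance by a pure strategy \cite{GKZ90} and by a mixed strategy
\cite{OR94}, and, up to payoff equivalence, for nice weak dominance
\cite{MS97}. Apt \cite{Apt11} derived the first two results, and several
others, from a single sufficient condition called hereditarity. Sufficient
conditions for infinite games are discussed in \cite{LQQ20,Cre26}.

The standard examples are all close relatives of rationalizability
\cite{Ber84,Pea84}. Yet a dominance relation in the sense of \cite{Apt11} may
use the payoffs of all players in an arbitrary way. It could compare
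strategies by their Stackelberg payoffs, for instance, or by risk dominance. So
one would like to know whether hereditarity is necessary, and whether there are
order independent relations of an essentially different kind.

In this paper we answer both questions for \emph{proper} relations. These
depend only on the current game, contain strict dominance, ignore names and
payoff units, and keep a strategy dominated when its owner gets more
strategies. We prove the following.

\begin{itemize}
\item A proper relation has a unique outcome in almost all games iff in almost
all games it has the outcome of eliminating never best responses, for a fixed
family of monotone preferences over the players' own payoffs.

\item A proper relation that is robust to small payoff perturbations is order
independent iff it is hereditary. It then ignores the opponents' payoffs.

\item If such an order independent relation is also symmetric, scale-free and
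separable, then it is strict dominance or one of the three never best response
relations listed in \cite{Apt11}.
\end{itemize}

None of the assumptions mentions beliefs, expectations or mixed strategies. The
same method shows that nice weak dominance is maximal among the proper binary
relations that do not break ties and are order independent up to payoffs.

The closest earlier work is that of Trost \cite{Tro14}. He starts from choice
rules, which by definition use only the player's own payoffs, and shows that
under suitable conditions order independence coincides with a characterization
of the outcome by common belief. Here the dependence on own payoffs is a
conclusion, and we go on to determine the rules themselves.

\section{Dominance relations}

Fix the number of players $n\ge 2$. All games
$G=(G_1,\ldots,G_n,p_1,\ldots,p_n)$ are finite. A \bfe{restriction} $R$ of $G$
is obtained by choosing non-empty sets $R_i\subseteq G_i$, and $G-s$ is the
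restriction that omits only the strategy $s$. A property holds in \bfe{almost
all games} if, for each choice of strategy sets, the payoff functions for which
it fails form a Lebesgue null set.

When a player $i$ is understood we write $\Omega=\prod_{j\ne i}\Omega_j$ for
the set of joint strategies of his opponents. The \bfe{row} of $s\in G_i$ is
the vector $p_i(s,\cdot)\in\RR^\Omega$. We compare rows coordinatewise and
write $x\ll y$ if $x(\omega)<y(\omega)$ for all $\omega$. We denote the unit
vectors by $e_\omega$ and the all-ones vector by $\one$. For a real $c$ we
abbreviate $x+c\one$ to $x+c$. Operations on rows extend elementwise to sets of
rows. A strategy with row $x$ is \bfe{strictly dominated} if the same player
has a strategy with a row $y\gg x$.

A \bfe{dominance relation} $D$ declares in each game some strategies
\bfe{$D$-dominated}, leaving at least one strategy of each player undominated.
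Unlike in \cite{Apt11}, the verdict in a restriction may not depend on the
initial game. We write $R\to_D R'$ if $R'$ results from $R$ by removing a
non-empty set of strategies that are $D$-dominated in $R$. An \bfe{outcome} of
$G$ is a restriction that is reachable from $G$ in finitely many such steps and
has no $D$-dominated strategy. We call $D$

\begin{itemize}
\item \bfe{order independent} if each game has a unique outcome,

\item \bfe{hereditary} if, whenever $R\to_D R'$, each strategy of $R'$ that is
$D$-dominated in $R$ is $D$-dominated in $R'$,

\item \bfe{robust} if a $D$-dominated strategy remains so under all
sufficiently small changes of the payoffs.
\end{itemize}

We shall use Theorem 1 of \cite{Apt11}, by which hereditarity implies order
independence. We call $D$ \bfe{proper} if it has the following properties.

\begin{itemize}
\item[(P1)] $D$ is unaffected by renaming strategies and by replacing some
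$p_j$ with $ap_j+b$, where $a>0$.

\item[(P2)] If $s\in R_i$ is $D$-dominated in a restriction $R$ of $G$ with
$R_{-i}=G_{-i}$, then $s$ is $D$-dominated in $G$.

\item[(P3)] Each strictly dominated strategy is $D$-dominated.
\end{itemize}

Property (P2) is a unary form of the individual independence of irrelevant
alternatives of \cite{GKZ90}. It holds whenever $s$ is rejected because of a
comparison with some other strategies of the same player, regardless of whose
payoffs enter the comparison. Strict and weak dominance, by pure or mixed
strategies, are proper. So are nice weak dominance and the inherent dominance
of \cite{Bor93}.

A \bfe{belief} of player $i$ is a probability distribution on $\Omega$. It is
\bfe{pure} if it is a point mass and \bfe{independent} if it is a product of
distributions on the sets $\Omega_j$. When all beliefs are allowed we speak of
\bfe{correlated} beliefs.

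As in \cite{Eps97}, we also consider best responses for more general
preferences. An \bfe{evaluation} is a non-decreasing function
$V:\RR^\Omega\to\RR$ such that $V(x+c)=V(x)+c$ for all real $c$. Evaluations
are continuous, and $x\ll y$ implies $V(x)<V(y)$. A \bfe{model} $\cV$ assigns
to each $i$ and $\Omega$ a non-empty set $\cV_i(\Omega)$ of evaluations, in
such a way that for each product set $\Omega'\subseteq\Omega$ and each
$V\in\cV_i(\Omega')$ the function $x\mapsto V(x|_{\Omega'})$ is in
$\cV_i(\Omega)$.

A strategy $s\in G_i$ is \bfe{$N_\cV$-dominated}, or a never best response for
$\cV$, if its row maximizes no $V\in\cV_i(G_{-i})$ among the rows of player $i$
in $G$. Expectations under pure, independent and correlated beliefs give the
three usual never best response relations. The last of these is strict
dominance by a mixed strategy \cite{Pea84}. The model of all evaluations gives
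strict dominance, since an undominated row $x$ maximizes
$y\mapsto\min_\omega(y(\omega)-x(\omega))$.

Each $N_\cV$ is hereditary, by the argument used for beliefs in \cite{Apt11}.
Indeed, let $R\to_{N_\cV}R'$ and let $s$ maximize $V\in\cV_i(R'_{-i})$ in $R'$.
The extension of $V$ lies in $\cV_i(R_{-i})$, so its maximizers in $R$ belong
to $R'$. Hence $s$ is one of them.

\section{Consequences of order independence}

Our two general results are the following.

\begin{theorem}\label{thm:ae}
For a proper dominance relation $D$ the following are equivalent.
\begin{itemize}
\item[(i)] Almost all games have a unique outcome under $D$.
\item[(ii)] For some model $\cV$, in almost all games each outcome under $D$
equals the outcome under $N_\cV$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:converse}
For a proper and robust dominance relation $D$ the following are equivalent.
\begin{itemize}
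\item[(i)] $D$ is order independent.
\item[(ii)] $D$ is hereditary.
\item[(iii)] $D=N_\cV$ for some model $\cV$.
\end{itemize}
\end{theorem}

Both are proved in the appendix. Theorem \ref{thm:ae} assumes no continuity or
measurability of $D$. Note that $N_\cV$ never removes a best response to a pure
belief, as one sees by taking $\Omega'$ to be a singleton. So a proper order
independent relation preserves all pure Nash equilibria in almost all games.

For the classification we need three more properties. The \bfe{sum}
$G\oplus G'$ is the game with the strategy sets $G_i\times G'_i$ in which each
player receives the sum of his payoffs in $G$ and $G'$. We call $D$

\begin{itemize}
\item \bfe{symmetric} if it is unaffected by permuting the players,

\item \bfe{scale-free} if the verdict on $s\in G_i$ is unaffected by any change
of $p_i$ that multiplies the gains $p_i(t,\omega)-p_i(s,\omega)$ by a positive
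function of the strategy of one player in $(t,\omega)$, possibly player $i$,

\item \bfe{separable} if $(s,s')$ is $D$-dominated in $G\oplus G'$ exactly when
$s$ is $D$-dominated in $G$ or $s'$ is $D$-dominated in $G'$.
\end{itemize}

Separability is akin to the bracketing axiom used in \cite{SSTW} to
characterize Nash and logit equilibria.

\begin{theorem}\label{thm:four}
A dominance relation is proper, robust, symmetric, scale-free, separable and
order independent iff it is one of the following:
\begin{itemize}
\item[(a)] strict dominance by a pure strategy,
\item[(b)] being a never best response to pure beliefs,
\item[(c)] being a never best response to independent beliefs,
\item[(d)] being a never best response to correlated beliefs.
\end{itemize}
\end{theorem}

For $n=2$ the relations (c) and (d) coincide.

The `if' part is a direct check. The four relations are of the form $N_\cV$, so
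they are order independent. They are clearly proper and symmetric, and they are
robust, in the cases (b)--(d) because the sets of beliefs are compact. Relation
(a) depends only on the signs of the gains, so it is scale-free. It is
separable because the least gain of a deviation in a sum is the sum of the
least gains in the two components. The relations (b)--(d) are scale-free
because each class of beliefs is closed under reweighting the strategies of one
opponent. They are separable because each class is closed under taking the
marginals on the two components of a sum, and under taking the product of
beliefs about the two components.

The `only if' part occupies the next four subsections.

\subsection{Rows and evaluations}

Suppose that $D=N_\cV$ is robust and fix a player $i$. For a row $x$ and a
finite set of rows $A$ write $x\lhd A$ if $V(x)<\max_A V$ for all
$V\in\cV_i(\Omega)$, where $\max\emptyset=-\infty$. So a strategy with row $x$
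is $D$-dominated iff $x\lhd A$, where $A$ consists of the rows of the other
strategies. The following rules are immediate.

\begin{itemize}
\item[(R1)] If $x\lhd A$, $x'\le x$, and each row of $A$ is $\le$ some row of
$A'$, then $x'\lhd A'$.
\item[(R2)] If $x\lhd A$, then $x+\varepsilon\lhd A-\varepsilon$ for some
$\varepsilon>0$.
\item[(R3)] If $x\ll y$, then $x\lhd\{y\}$.
\item[(R4)] If $x\lhd A$, then $x+c\lhd A+c$ for all real $c$.
\item[(R5)] If $x\lhd A$, then $x(\omega)<\max_{a\in A}a(\omega)$ for all
$\omega$.
\item[(R6)] If $x\lhd A\cup\{y\}$ and $y\lhd A\cup\{x\}$, then $x\lhd A$.
\item[(R7)] If $x\lhd A$, then $x|_{\Omega'}\lhd A|_{\Omega'}$ for each
non-empty product set $\Omega'\subseteq\Omega$.
\end{itemize}

Call an evaluation $V$ \bfe{sound} if $y\lhd B$ always implies $V(y)<\max_B V$.
Call a set $L\subseteq\RR^\Omega$ \bfe{safe for} $x$ if $x\lhd B$ holds for no
finite $B\subseteq L$. By Zorn's Lemma each safe set extends to a maximal one.
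The next lemma is needed in the appendix as well, so we state it for an
arbitrary relation.

\begin{lemma}[Representation]\label{lem:rep}
Let $\lhd$ satisfy (R1)--(R6) and let $L$ be a maximal safe set for $x$. Then
\[
V(y):=\inf\{c\in\RR : y-c\in L\}
\]
is a sound evaluation, $V(x)=0$, and $L=\{y:V(y)\le 0\}$.
\end{lemma}

\begin{proof}
By maximality and (R1), $L$ is downward closed. By maximality and (R6) with
$y=x$, it contains $x$. By (R3) it contains no $y\gg x$. Hence $V$ is a
finite-valued evaluation with $V(x)=0$, and
$\{V<0\}\subseteq L\subseteq\{V\le0\}$.

We claim that $y\lhd B$ and $B\subseteq L$ imply $y\in L$. Otherwise maximality
gives a finite $B'\subseteq L$ with $x\lhd B'\cup\{y\}$. Then (R1) and (R6)
yield $x\lhd B\cup B'$, although $L$ is safe.

Suppose now that $y\lhd B$ and $V(y)\ge\max_B V$. By (R4) we may assume that
$V(y)=0$. Take $\varepsilon>0$ with $y+\varepsilon\lhd B-\varepsilon$. Since
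$B-\varepsilon\subseteq L$, the claim gives $y+\varepsilon\in L$, contrary to
$V(y+\varepsilon)>0$. So $V$ is sound. It follows that $\{V\le0\}$ is safe for
$x$, and hence equals $L$.
\end{proof}

The lemma is a numerical counterpart of the decomposition of path independent
choice functions due to \cite{AM81}. The rules (R6) and (R7) correspond to
Aizerman's property and monotonicity, which are assumptions in \cite{Tro19}.

\subsection{Strict dominance}

Until the end of Subsection \ref{sub:beliefs} we assume that $D$ has the six
properties in Theorem \ref{thm:four}. By Theorem \ref{thm:converse} the
previous subsection applies.

A \bfe{weight} is a function $w(\omega)=\prod_{j\ne i}w_j(\omega_j)$ with
positive factors. A \bfe{local map} $f:\Omega\to\Omega'$ is a map of the form
$f(\omega)=(f_j(\omega_j))_{j\neq i}$. We have three more rules, in which
products of functions are taken coordinatewise.

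\begin{itemize}
\item[(R8)] If $x\lhd A$, then $z+wx\lhd z+wA$ for each row $z$ and weight $w$.
\item[(R9)] If $0\lhd A$, then $0\lhd\{\lambda_a a: a\in A\}$ for all positive
numbers $\lambda_a$.
\item[(R10)] If $x\lhd A$ over $\Omega'$ and $f:\Omega\to\Omega'$ is local,
then $x\circ f\lhd A\circ f$.
\end{itemize}

The first two hold because $D$ is scale-free. For (R10), take the sum with a
game that has zero payoffs, one strategy for $i$, and the strategy sets
$\Omega_j$ for the opponents. By separability $x$ stays dominated. Then use
(R7) to restrict each opponent $j$ to the graph of $f_j$.

Call a vector \bfe{simple} if it equals $wv$, where $w$ is a weight and $v$ is
a real function of the strategy of a single opponent.

\begin{lemma}[Dichotomy]\label{lem:dich}
Either $D$ is strict dominance, or each sound evaluation $V$ satisfies
\[
V(\alpha y+(1-\alpha)y')\le\max(V(y),V(y'))
\]
whenever $y-y'$ is simple and $\alpha\in[0,1]$.
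\end{lemma}

\begin{proof}
Give one opponent two strategies and the other opponents one. Let
\[
\theta:=\sup\{c:(c,c)\lhd\{(1,0),(0,1)\}\}.
\]
By symmetry $\theta$ depends neither on $i$ nor on the chosen opponent, and
$0\le\theta\le1$ by (R3) and (R5). Let $Q$ be a game with the rows $(1,0)$,
$(0,1)$ and $(\theta,\theta)$. By (R1) and (R2) the last row is undominated.

For rows over any $\Omega$ put $m(y,y'):=\min(y,y')+\theta|y-y'|$,
coordinatewise. We first show that for sound $V$ and simple $y-y'=wv$
\begin{equation}\label{eq:m}
V(m(y,y'))\le\max(V(y),V(y')).
\end{equation}
By continuity we may assume that $v$ is nowhere zero. Let $c<\theta$. Apply
(R10) to $(c,c)\lhd\{(1,0),(0,1)\}$ and the local map that records the sign of
$v$. Then apply (R8) with the weight $w|v|$ and $z=\min(y,y')$. The result is
$\min(y,y')+c|y-y'|\lhd\{y,y'\}$, and letting $c$ tend to $\theta$ gives
(\ref{eq:m}).

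\emph{Case 1: $\theta\ge\frac12$.} Then $\frac12(y+y')\le m(y,y')$. So the
inequality of the lemma holds for $\alpha=\frac12$, by iteration for dyadic
$\alpha$, and by continuity for all $\alpha$.

\emph{Case 2: $0<\theta<\frac12$.} By separability the row $2\theta\one$ is
undominated in $Q\oplus Q$, so it maximizes some sound $V$ there. In this game
all vectors are simple. Four of its rows give
\begin{align*}
m((2,1,1,0),(0,1,1,2))&=(2\theta,1,1,2\theta),\\
m((1,2,0,1),(1,0,2,1))&=(1,2\theta,2\theta,1).
\end{align*}
Applying $m$ to these two vectors yields $(2\theta+\theta(1-2\theta))\one$. By
(\ref{eq:m}) its value is at most $V(2\theta\one)$. This is impossible, as
$\theta(1-2\theta)>0$.

\emph{Case 3: $\theta=0$.} Take $k$ copies of $Q$ for each opponent and form
the sum of all of them. Its set of joint strategies of the opponents is
$\Omega^k:=\prod_{j\ne i}\{1,2\}^k$, and its zero row is undominated. Given
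$\omega\in\Omega^k$, choose in each copy the one of $(1,0),(0,1)$ that pays $0$
at $\omega$. The resulting row is $\ge\one-e_\omega$. So by (R1)
\begin{equation}\label{eq:zero}
0\lhd\{\one-e_\omega:\omega\in\Omega^k\}\quad\text{fails for all }k.
\end{equation}
Suppose that $x\lhd A$ over some $\Omega$, although no $a\in A$ satisfies
$a\gg x$. By (R8) we may assume that $x=0$ and that all rows of $A$ are
$\le\one$. For large $k$ there is a surjective local map
$f:\Omega^k\to\Omega$. Each $a\circ f$ has a non-positive coordinate, so it is
$\le\one-e_\omega$ for some $\omega$. Now (R10) and (R1) contradict
(\ref{eq:zero}). Hence $D$ is strict dominance.
\end{proof}

\subsection{Expected payoffs}

From now on we assume that $D$ is not strict dominance. Call a belief
\bfe{sound} if the expectation with respect to it is a sound evaluation.

\begin{lemma}[Linearity]\label{lem:lin}
A strategy is $D$-undominated iff it is a best response to a sound belief.
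\end{lemma}

\begin{proof}
The `if' part holds by definition. For the converse we may assume, by (R8),
that the strategy has the row $0$. Extend the set of the other rows to a
maximal safe set $L$ for $0$, and take $V$ from the Representation Lemma
\ref{lem:rep}. A linear evaluation is an expectation, so it suffices to show
that $V$ is linear.

By (R9) and maximality, $L$ is closed under multiplication by positive numbers.
Hence $V(ty)=tV(y)$ for $t>0$.

Let $d=wv$ be simple with $V(d)=0$. We claim that $L+\RR d=L$. For $\delta>0$
the vector $d':=w(v-\delta)$ is simple and $V(d')<0$. If $y\in L$, then
\[
V(y+td')\le tV(d')+\max_\omega y(\omega)\le0
\]
for all large $t$. By the Dichotomy Lemma \ref{lem:dich}, $y+td'\in L$ for all
$t\ge0$. As $L$ is closed, letting $\delta$ tend to $0$ gives $L+td\subseteq L$
for $t\ge 0$.

Consequently each finite $B\subseteq L+\RR d$ satisfies $B+td\subseteq L$ for
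large $t$. Since $V$ is sound and $V(td)=0$, the relation $td\lhd B+td$ fails,
and by (R8) so does $0\lhd B$. Thus $L+\RR d$ is safe for $0$, and the claim
follows from maximality.

Let $Z$ be the linear space of all $d$ with $L+\RR d=L$. For each simple vector
$wv$ the intermediate value theorem gives a real $c$ with $V(w(v-c))=0$, so
$wv\in Z+\RR w$. Removing one factor at a time, we see that each weight lies in
$Z+\RR\one$. The weights span $\RR^\Omega$, so $\RR^\Omega=Z+\RR\one$. Since
$V(d+c)=c$ for $d\in Z$ and real $c$, the function $V$ is linear.
\end{proof}

This proof adapts to sublevel sets an idea of Kirchheim and Kristensen
\cite{KK16}. They showed that a positively homogeneous function that is convex
along a spanning cone of directions has a supporting linear function at the
origin.

\subsection{Sets of beliefs}\label{sub:beliefs}

It remains to find the sound beliefs. Pure beliefs are sound by (R5), and
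limits of sound beliefs are sound by (R2). We also have three closure
properties.

\begin{itemize}
\item[(B1)] The image of a sound belief under a local map is sound.

\item[(B2)] A sound belief remains sound if it is multiplied by a non-negative
function of the strategy of one opponent and normalized, provided the total
mass is positive.

\item[(B3)] Any sound beliefs $\mu$ on $\Omega$ and $\mu'$ on $\Omega'$ have a
sound \bfe{coupling}, i.e., a sound belief on
$\prod_{j\ne i}(\Omega_j\times\Omega'_j)$ with the marginals $\mu$ and $\mu'$.
\end{itemize}

Property (B1) follows from (R10), and (B2) from (R8) and a passage to the
limit. For (B3), let $G^\mu$ be a game with the rows $0$ and
$e_\omega-\mu(\omega)\one$, for $\omega\in\Omega$. Its zero row is a best
response to $\mu$ and to no other belief. By separability and the Linearity
Lemma \ref{lem:lin}, the pair of zero rows is a best response in
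$G^\mu\oplus G^{\mu'}$ to some sound belief. The marginals of this belief must
be $\mu$ and $\mu'$.

The coupling in (B3) need not be the product of $\mu$ and $\mu'$, so the
arguments below have to work for an arbitrary one. Say that a non-empty set $J$
of opponents \bfe{shares a coin} if the following belief is sound: the members
of $J$ all play $0$ or all play $1$, both with positive probability, and each
other opponent has a single strategy. By (B2) the bias of the coin does not
matter.

\begin{lemma}[Coin]\label{lem:coin}
\mbox{}
\begin{itemize}
\item[(i)] If $J$ shares a coin, then all beliefs in which each opponent
outside $J$ has a single strategy are sound.
\item[(ii)] If $J$ and $J'$ intersect and each shares a coin, then $J\cup J'$
shares a coin.
\item[(iii)] If the strategies of two opponents are dependent under some sound
belief, then these two opponents share a coin.
\end{itemize}
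\end{lemma}

\begin{proof}
(i) Couple $2^k$ coins with distinct biases. All members of $J$ then play the
same random vector of bits. It has at least $k$ values of positive probability,
since it determines $2^k$ events with distinct probabilities. By (B2) we can
give it any distribution on $k$ values. By (B1) we obtain each belief of the
stated form whose support has at most $k$ elements.

(ii) Couple the two coins $X$ and $Y$. Neither is constant, so the support of
$(X,Y)$ contains $\{(0,0),(1,1)\}$ or $\{(0,1),(1,0)\}$. A member of $J\cap J'$
plays $(X,Y)$, so by (B2) we may condition on this two-element set. Then the
strategy of each member of $J\cup J'$ determines $X$, and (B1) applies.

(iii) Consider the sound beliefs in which the remaining opponents have a single
strategy each, and view them as matrices. Let $\rho$ be the infimum of the
ratios
\[
\frac{\nu(a,b')\,\nu(a',b)}{\nu(a,b)\,\nu(a',b')}
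\]
over all sound matrices $\nu$ and all indices for which the denominator is
positive. By the assumption and (B1), some sound matrix has rank at least two.
So $\rho<1$.

By (B1) and (B2), each $2\times2$ submatrix of a sound matrix that has a
positive diagonal is sound after normalization. Rescaling its rows and columns
makes the diagonal entries equal to $1$ and the other two equal to the square
root of its ratio, in the limit if the ratio is $0$. Hence the normalization
$\mu$ of
\[
\begin{pmatrix}1&\sqrt\rho\\ \sqrt\rho&1\end{pmatrix}
\]
is sound. If $\rho=0$ we are done, so suppose that $0<\rho<1$.

Obtain $\mu'$ by doubling the second row of $\mu$ and normalizing. Let $\nu$ be
a sound coupling of $\mu$ and $\mu'$, with its zero rows and columns deleted.
All entries of $\nu$ are positive, since a zero entry would produce a zero
ratio. The marginal $\mu$ corresponds to a partition $X_0,X_1$ of the rows of
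$\nu$ and a partition $Y_0,Y_1$ of its columns. For $a\in X_0$, $a'\in X_1$,
$b\in Y_0$ and $b'\in Y_1$ we have
\[
\nu(a,b')\,\nu(a',b)\ \ge\ \rho\,\nu(a,b)\,\nu(a',b').
\]
The sum of these inequalities is the corresponding inequality for $\mu$, which
is an equality. So each of them is an equality. Therefore, for all $b\in Y_0$
and $b'\in Y_1$, the quotient $\nu(\cdot,b')/\nu(\cdot,b)$ takes one value on
$X_0$ and a different value on $X_1$. It follows that $X_0$ and $X_1$ are
exactly the classes of proportional rows of $\nu$.

The matrix $\mu'$ also has the ratio $\rho$, so the same argument shows that it
corresponds to the same partition of the rows. But the row sums are
$\frac12,\frac12$ for $\mu$ and $\frac13,\frac23$ for $\mu'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Suppose first that some sound belief $\mu$ is not independent. For
$h=(h_j)_{j\ne i}$ with $h_j\in\RR^{\Omega_j}$ let
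\[
\Lambda(h):=\log\sum_\omega\mu(\omega)\prod_{j\ne i}e^{h_j(\omega_j)}.
\]
For $j\ne k$ the derivative $\partial^2\Lambda/\partial h_j(a)\partial h_k(b)$
is the covariance of the events $\omega_j=a$ and $\omega_k=b$ under the
correspondingly reweighted belief, which is sound by (B2). If all these
derivatives vanished everywhere, $\Lambda$ would be a sum of functions of the
single $h_j$, and $\mu$ would be independent. So two opponents are dependent
under some sound belief. By part (iii) of the Coin Lemma \ref{lem:coin} and
symmetry, each pair of opponents shares a coin. By parts (ii) and (i) all
beliefs are sound. This is case (d).

Suppose next that all sound beliefs are independent and that one of them is not
pure. By (B1) some one-element set shares a coin, and by symmetry all do. By
part (i) and (B3), any given mixed strategies of the opponents are the
marginals of a sound belief. This belief is their product, so we are in case
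(c).

Otherwise the sound beliefs are the pure ones, which is case (b). By symmetry
the same case occurs for all players.
\end{proof}

\subsection{Nice weak dominance}

Theorem \ref{thm:ae} disregards ties in the payoffs. The construction on which
it rests also gives information about them.

A strategy $t\in G_i$ \bfe{nicely weakly dominates} $s$ if against each
$\omega$ either $t$ pays player $i$ more than $s$ or the two give the same
vector of payoffs to all players, and the first case occurs at least once. We
call $D$

\begin{itemize}
\item \bfe{payoff order independent} if any two outcomes of a game have the
same set of payoff vectors,

\item \bfe{binary} if each $D$-dominated $s\in G_i$ is $D$-dominated in some
restriction of the form $\{s,t\}\times G_{-i}$,

\item \bfe{tie preserving} if it agrees with strict dominance for a player
whose opponents have one strategy each.
\end{itemize}

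Marx and Swinkels \cite{MS97} proved that the outcome under nice weak dominance
is unique up to renaming and the addition or removal of payoff equivalent
strategies; see also \cite{Apt04}. So this relation has all three properties.
Payoff order independence implies condition (i) of Theorem \ref{thm:ae},
because in almost all games the payoff vectors are distinct.

\begin{theorem}\label{thm:nice}
If a proper, binary, tie preserving and payoff order independent relation $D$
contains nice weak dominance, then it equals nice weak dominance.
\end{theorem}

\begin{proof}
Let $s$ be $D$-dominated in a game $W$ with $W_i=\{s,t\}$, and suppose that
$p_i(s,\omega)\ge p_i(t,\omega)$ for some $\omega$. As $D$ is tie preserving,
$\Omega\ne\{\omega\}$.

Add to $W$ two strategies $s',t'$ of player $i$. Against $\omega$ they give the
same payoff vectors as $s$ and $t$, respectively. Against each
$\omega'\ne\omega$, the strategy $s'$ pays player $i$ one unit less than $s$,
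and $t'$ pays him one unit more than $t$. At these joint strategies opponent
$j$ receives $0$ if $\omega'_j=\omega_j$, and $-M$ otherwise, where $M$ is
large.

In the new game $s$ is $D$-dominated by (P2). Moreover, $s$ nicely weakly
dominates $s'$, and $t'$ nicely weakly dominates $t$. So one step can reduce
the strategies of player $i$ to $\{s',t'\}$, and another can reduce them to
$\{t'\}$. In both cases strict dominance then reduces $\Omega$ to $\{\omega\}$.
The first iteration ends in an outcome containing $(s',\omega)$, and the second
in $(t',\omega)$ alone. Hence $s$ and $t$ give the same payoff vector against
$\omega$.

This cannot happen for all $\omega$, since by (P1) both strategies would then
be $D$-dominated in $W$. So $t$ nicely weakly dominates $s$.
\end{proof}

\subsection{The role of the assumptions}

Property (P2) cannot be dropped from Theorems \ref{thm:ae} and
\ref{thm:converse}. If one joint strategy gives each player strictly more than
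any other, declare all strategies outside it dominated. In the remaining games
use strict dominance. This relation is hereditary and robust, and satisfies
(P1) and (P3). But it removes a strict Nash equilibrium in an open set of
coordination games.

Next, in Theorem \ref{thm:ae} `almost all' cannot be replaced by `all', and
Theorem \ref{thm:converse} needs robustness. Choose for each $i$ an opponent
$j$, and define strict dominance using the lexicographic order on the pairs
$(p_i,p_j)$. This relation is proper and hereditary. Its outcome depends on
$p_j$ even when only player $i$ has a choice.

Finally, Theorem \ref{thm:four} needs separability. Being a never best response
to the beliefs whose support has at most two elements has the other five
properties, and the games $G^\mu$ distinguish it from (a)--(d).

\section{Conclusions}

Hereditarity was introduced as a convenient test for order independence. We
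showed that for proper robust relations the test is exact, and that under three
further conditions only the familiar relations pass it.

Two observations made this possible. First, strict dominance sees only a
player's own payoffs. So a strategy can be exchanged for a slightly better or
worse copy that gives the opponents arbitrary payoffs, and an order independent
relation has to tolerate the exchange. This rules out the use of the opponents'
payoffs outside a null set of games. Second, taking sums of games amplifies any
partial use of mixing, and any partial correlation between the opponents, so
that only the extreme cases remain.

We have not classified the relations that are not robust on the null set left
open by Theorem \ref{thm:ae}. Theorem \ref{thm:nice} settles one case of this
problem. Inherent dominance shows that there are also natural examples that are
not binary.

\section*{Appendix}

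This appendix contains the proofs of Theorems \ref{thm:ae} and
\ref{thm:converse}. The only result of Section 3 that it uses is the
Representation Lemma \ref{lem:rep}. Throughout, $D$ is proper and almost all
games have a unique outcome under $D$. We denote the outcome of $G$ by $F(G)$
when it is unique.

Fix a player $i$. For games $G$ and $W$ with $G_{-i}=W_{-i}$, let $G\sqcup W$
be the game in which player $i$ chooses from the disjoint union of $G_i$ and
$W_i$, with the payoffs of all players taken from the respective game. For
$s\in G_i$ and $r\in W_i$ we say that $(W,r)$ \bfe{shadows} $(G,s)$ if

\begin{itemize}
\item $r$ is $D$-dominated in $W$,
\item in $G\sqcup W$ the strategy $r$ strictly dominates $s$,
\item in $G\sqcup W$ each strategy in $W_i\setminus\{r\}$ is strictly dominated
by one in $G_i\setminus\{s\}$.
\end{itemize}

These conditions do not involve the opponents' payoffs in $G$.

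\begin{lemma}[Shadow]\label{lem:shadow}
If $(W,r)$ shadows $(G,s)$ and $G\sqcup W$ has a unique outcome, then this is
also the unique outcome of $G$ and of $G-s$.
\end{lemma}

\begin{proof}
By (P2) and (P3), $s$ and all strategies in $W_i$ are $D$-dominated in
$G\sqcup W$. So $G\sqcup W\to_D G$ and $G\sqcup W\to_D G-s$.
\end{proof}

Call $W$ \bfe{good} for $i$ if $G\sqcup W$ has a unique outcome for almost all
$G$ with $G_{-i}=W_{-i}$. By Fubini's theorem, applied to each size of $G_i$,
almost all games are good.

Declare $s\in G_i$ \bfe{$D^*$-dominated} in $G$ if $(G,s)$ is shadowed by some
$(W,r)$ with $W$ good for $i$. This depends only on the row $x$ of $s$ and on
the set $A$ of the rows of the other strategies. In this appendix we denote it
by $x\lhd A$. It is an open condition on the payoffs. It requires
$A\neq\emptyset$, since $W_i$ contains an undominated strategy.

The rules (R1) and (R2) hold by definition. Rule (R3) follows from (P3) and the
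density of good games. Rule (R4) follows from (P1), as adding a constant to
$p_i$ preserves goodness.

Call $G$ \bfe{regular} if for each restriction $R$ of $G$

\begin{itemize}
\item[(1)] $R$ has a unique outcome,
\item[(2)] $F(R-s)=F(R)$ whenever $s$ is $D^*$-dominated in $R$,
\item[(3)] each $D$-dominated strategy of $R$ is $D^*$-dominated.
\end{itemize}

\begin{lemma}[Agreement]\label{lem:agree}
Almost all games are regular. In a regular game $G$, removing $D^*$-dominated
strategies one at a time, in any order and for as long as possible, leads to
$F(G)$.
\end{lemma}

\begin{proof}
A game has finitely many restrictions, so for the first claim it suffices to
verify (2) and (3) for almost all $R$. Fix the strategy sets and $s\in R_i$.

The games in which $s$ is $D^*$-dominated form a union of open sets, one for
each shadowing pair $(W,r)$ with $W$ good. By Lindel\"of's theorem countably
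many of these sets have the same union. In each of them (2) holds almost
everywhere, by goodness and the Shadow Lemma \ref{lem:shadow}.

For real $\varepsilon$, let $R^\varepsilon$ result from $R$ by subtracting
$\varepsilon$ from the row of $s$ and adding $\varepsilon$ to the other rows of
player $i$. Let $E$ be the set of all $R$ such that $s$ is $D^*$-dominated in
each $R^{1/k}$, $k\ge1$, but not in $R$. This set is Borel. By (R1) it meets
each of the parallel lines $\{R^\varepsilon:\varepsilon\in\RR\}$ at most once,
so it is null. If $R$ is good and $s$ is $D$-dominated in $R$, then $(R,s)$
shadows $(R^\varepsilon,s)$ for all $\varepsilon>0$. So (3) holds for $s$ in
all good games outside $E$.

For the second claim, each removal preserves $F$ by (2). By (3) the final
restriction has no $D$-dominated strategy, so it is its own outcome.
\end{proof}

\begin{lemma}[Hereditarity]\label{lem:her}
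The relation $\lhd$ satisfies (R5), (R6) and (R7).
\end{lemma}

\begin{proof}
Suppose that $x\lhd A$ and $x(\omega)\ge\max_{a\in A}a(\omega)$. Consider a
game in which a strategy $s$ has the row $x+\varepsilon$, the other rows form
the set $A-\varepsilon$, and each $\omega_j$ strictly dominates the other
strategies of $j$. For small $\varepsilon>0$ the strategy $s$ is
$D^*$-dominated and is the unique best response to $\omega$. All these
conditions are open, so after a small perturbation the game is also regular.

We can now remove $s$ at once. We can also reduce the game to $(s,\omega)$ by
strict dominance, which by (R3) is a sequence of removals of $D^*$-dominated
strategies. This contradicts the Agreement Lemma \ref{lem:agree} and proves
(R5), for each player.

We prove (R6) and (R7) together. Let $x\lhd A\cup Y$, where either
$Y=\emptyset$, or $Y=\{y\}$ and $y\lhd A\cup\{x\}$. Let
$\Omega'\subseteq\Omega$ be a non-empty product set. It suffices to show that
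$x|_{\Omega'}\lhd A|_{\Omega'}$.

For each $\omega$ choose $a_\omega\in A$ with the largest coordinate $\omega$.
By (R5) such a row exists, and at $\omega$ it exceeds $x$ and the row in $Y$,
if there is one. Construct a game $K$ over $\Omega$ in which player $i$ has

\begin{itemize}
\item a strategy $s$ with the row $x+\varepsilon$,
\item a strategy for each row in $A-4\varepsilon$, and one for the row in $Y$,
if any,
\item for each $\omega\in\Omega'$ a strategy $t_\omega$ with the row
$a_\omega-4\varepsilon+2\varepsilon e_\omega$.
\end{itemize}

Opponent $j$ receives $-1$ if he plays outside $\Omega'_j$. He receives $1$ if,
for some $\omega\in\Omega'$, player $i$ plays $t_\omega$ and he plays
$\omega_j$. Otherwise he receives $0$.

For small $\varepsilon>0$ the following hold. The strategy $s$ and the strategy
for $Y$ are $D^*$-dominated. The strategies outside the sets $\Omega'_j$ are
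strictly dominated. Each $(t_\omega,\omega)$ is a strict Nash equilibrium. The
row of $s$ is $\gg x$, and each row other than those of $s$ and $Y$ is $\ll$
some row of $A$. These conditions are again open, so we may assume that $K$ is
regular.

Then $s$ is not in $F(K)$. Now remove from $K$ the strategy for $Y$, then the
strategies outside the sets $\Omega'_j$, and then further $D^*$-dominated
strategies, one at a time, until $F(K)$ is reached. By (R5), applied to all
players, no strategy used in an equilibrium $(t_\omega,\omega)$ is ever
removed. So when $s$ is removed, the set of joint strategies of the opponents
is exactly $\Omega'$. Applying (R1) to this removal gives
$x|_{\Omega'}\lhd A|_{\Omega'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
Since $N_\cV$ is order independent, (ii) implies (i). Assume (i), and let
$\cV_i(\Omega)$ consist of all evaluations that are sound for $\lhd$. These
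sets are non-empty by (R5) and form a model by (R7).

A $D^*$-dominated strategy maximizes no sound evaluation. If a strategy with
row $x$ is not $D^*$-dominated, then by (R1) the other rows form a safe set for
$x$, and the Representation Lemma \ref{lem:rep} yields a sound evaluation that
$x$ maximizes. So $D^*=N_\cV$, and (ii) follows from the Agreement Lemma
\ref{lem:agree}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We noted in Section 2 that (iii) implies (ii) and that (ii) implies (i). Assume
(i). Then all games are good. By the previous proof it suffices to show that
$D=D^*$.

Let $s$ be $D$-dominated in $G$. By robustness it remains so when its row is
slightly raised and the other rows are slightly lowered. The resulting pair
shadows $(G,s)$, so $s$ is $D^*$-dominated in $G$.

Conversely, let $s\in G_i$ be $D^*$-dominated in $G$. Denote by $G(\lambda)$
the game obtained by multiplying the payoffs of all opponents of $i$ by
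$\lambda$. Then $s$ is also $D^*$-dominated in $G(0)$, so by the Shadow Lemma
\ref{lem:shadow} it is not in $F(G(0))$. By the previous paragraph and (R5), no
strategy of an opponent is $D$-dominated in any restriction of $G(0)$. Hence
$s$ is $D$-dominated in a restriction of $G(0)$ that retains all strategies of
the opponents, and by (P2) in $G(0)$ itself. By robustness it is $D$-dominated
in $G(\lambda)$ for some $\lambda>0$, and by (P1) in $G$.
\end{proof}

\end{document}
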